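# Unbiased Gradients and Biased Rankings in Counterfactual Learning to Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactual Learning to Rank (LTR) can remove position bias in two ways. It can weight the updates of Stochastic Gradient Descent (SGD) by Inverse Propensity Scores (IPS), or it can sample clicks in proportion to those scores, as CounterSample does. The two methods have the same expected gradient and the same convex objective. We show that they can nevertheless learn opposite rankings, even when the minimizer is unique and the learning rate tends to zero. The pairwise hinge objective gives the same score to items of very different relevance, and the vanishing error of averaged SGD then decides their order.

We compute the leading term of this error for linear rankers in which a group of tied items have identifier features. On long lists, IPS-weighted SGD sorts these items by an explicit function of their debiased relevance, *divided once more by their propensity*. Given clicks from a perfect ranker, it can return the top of the list in reverse. In the same setting CounterSample returns the correct order at every batch size and polynomial learning rate, and it is the only unbiased combination of position-based sampling and weighting that does so.

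## 1 Introduction

Clicks are a cheap source of training data for ranking, but an item's position affects how often it is clicked. Counterfactual LTR corrects for this by counting each click in inverse proportion to the probability that its position was examined [12]. The rank of the clicked item is then replaced by a pairwise hinge bound, which gives a convex objective that SGD can minimize.

Jagerman and de Rijke [11] study two ways to do this. IPS-weighted SGD (IPS-SGD) draws clicks uniformly and scales their gradients. Their method, CounterSample, moves the correction into the sampling probabilities and has a better bound on the objective error. Both errors tend to zero, so this theory separates the methods only by speed. A ranker, however, is judged by the order of its scores, which is not a continuous function of the scores. This suggests the following question:

> *Do IPS-SGD and CounterSample converge to the same ranking?*

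We answer it negatively. The minimizer of the hinge objective has many exact ties. Averaged SGD approaches the minimizer along a direction that is not random to first order, and this direction breaks the ties. Under weighting, the direction depends on the propensities. Making the error small does not remove the dependence, because sorting ignores scale.

We make the following contributions:

- We bound the number of distinct scores at the hinge minimizer. With click probabilities between 0.1 and 1 there are generically at most four, however long the list (Theorem 1).
- We show that averaged SGD resolves the ties correctly when its learning rate is polynomially smaller than $T^{-1/2}$, where $T$ is the number of steps (Theorem 2). We then give its exact first-order error for a group of items tied at the top (Theorem 3).
- We prove that at rate $T^{-1/2}$ and above, every non-constant weighting misranks an open set of click logs (Theorem 4). For long lists we find the learned order in closed form (Theorem 5).
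- We prove that CounterSample orders such a group correctly at all these learning rates (Theorem 6).

Section 2 reviews related work and Section 3 sets up the model. Section 4 studies the ties and how SGD breaks them. Sections 5 and 6 treat weighting and sampling, respectively, and Section 7 concludes.

## 2 Related work

### 2.1 Counterfactual LTR

The IPS-weighted hinge objective is due to Joachims et al. [12] and was extended to other metrics in [1]. Wang et al. [18] observe that it contains comparisons between pairs of relevant items, and they modify the loss accordingly. The closest work to ours is [11], together with An et al. [2], who compare resampling and reweighting on non-convex objectives with several wells. Using stability and diffusion arguments, An et al. show that reweighting can favor the wrong well.

Our objective is convex and has one minimizer, which both methods reach. We analyze the discrete iterates directly.

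### 2.2 Consistency of Ranking Losses

Duchi et al. [8] show that many convex ranking losses are inconsistent. For bipartite ranking, Uematsu and Lee [16] show that hinge minimizers can be taken integer-valued and can have ties. Gao and Zhou [10] also prove inconsistency of the hinge, and consistency of differentiable alternatives.

These results concern minimizers, or arbitrary minimizing sequences. We bound the number of score levels, and we determine which order a specific algorithm selects.

### 2.3 Stationary Behavior of SGD

Dieuleveut et al. [7] expand the bias of averaged constant-step SGD for smooth, strongly convex objectives. Scaling limits of the stationary law are studied in [6, 19]. On one-dimensional piecewise linear functions, SGD has been analyzed through random walks [9, 15]. The walk that arises at a kink is the oscillating, or switching, random walk of Kemperman [13]. Its stationary law was found by Borovkov [4]; see also [5, 17].

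Our two lemmas are forms of known results from this literature and from queueing theory [3, 14], and we include their proofs for completeness. To our knowledge, their consequences for ranking are new.

## 3 Background

### 3.1 Counterfactual LTR with Identifier Features

Consider one query with $K$ items, numbered by the positions at which the production ranker shows them. Position $d$ is examined with a known probability $p_d>0$, which we take to be rational. The log has $n$ clicks, of which $n_d\ge1$ are on item $d$. Define

$$r_d=\frac{n_d}{np_d},\qquad \bar M=\sum_{d=1}^K r_d. \tag{1}$$

Thus $r_d$ is the debiased relevance of item $d$, and $\bar M$ is the mean IPS weight of [11]. The vectors $r$ that come from logs are dense in $\mathcal R=\{r>0:\sum_dp_dr_d=1\}$. Under the position-based click model, $r$ converges almost surely as $n\to\infty$ to a multiple of the vector of click probabilities given examination. Sorting by $r$ minimizes the IPS risk $\sum_dr_d\lambda(\mathrm{rank}(d))$ for every increasing $\lambda$.

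Write $x_+=\max(x,0)$. For scores $s\in\mathbb R^K$, the objective of [11, 12] is, up to an additive constant,

$$L(s)=\sum_{d=1}^K r_df_d(s),\qquad f_d(s)=\sum_{e=1}^K(1-s_d+s_e)_+. \tag{2}$$

We use a linear ranker in which $k\ge2$ *head* items each have their own one-hot feature. The remaining *tail* items have the zero feature vector, and hence score zero. The parameters are therefore the head scores. The head may occupy any $k$ positions. When $k\ge K-1$, the model expresses every score vector up to a shift.

### 3.2 Unbiased Sampling and Weighting

A *scheme* assigns a positive rational number $u_d$ to each position. With $Z=\sum_dr_d/u_d$, it draws a click on item $d$ with probability $q_d=r_d/(Zu_d)$ and gives it weight $\omega_d=Zu_d$. Since $q_d\omega_d=r_d$, every scheme has unbiased gradients. The two methods of [11] are special cases:

- **IPS-SGD** has $u_d=1/p_d$, so $q_d=n_d/n$ and $\omega_d=1/p_d$.
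- **CounterSample** has constant $u_d$, so $q_d=r_d/\bar M$ and $\omega_d=\bar M$.

We write $\Omega=\max_d\omega_d$. The pair $(d,e)$ is *active*, and contributes to the gradient of $f_d$, when $s_d-s_e<1$.

**Algorithm 1** (averaged SGD with batch size $m$).

1. Set $s^1=0$.
2. For $t=1,\dots,T$, draw $d_1,\dots,d_m$ independently from $q$. For each head item $a$, set $s_a^{t+1}=s_a^t-\eta\sum_{i=1}^m\omega_{d_i}\,\partial_af_{d_i}(s^t)$.
3. Return $\bar s=\frac1T\sum_{t=1}^Ts^t$.

We consider learning rates

$$\eta=cT^{-\alpha},\qquad c>0,\quad 0<\alpha<1. \tag{3}$$

The theorems of [11] use $\alpha=1/2$, and their proofs give a vanishing objective error throughout this range. Unless stated otherwise, limits are taken as $T\to\infty$ with everything else fixed. The symbols $o_P$ and $O_P$ denote orders in probability.

A scheme is *correct* on a log if $P(\bar s_a>\bar s_b)\to1$ for all head items $a,b$ with $r_a>r_b$.

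## 4 Ties and How SGD Breaks Them

### 4.1 Ties at the Minimizer

We first show that ties persist even when the model can express every ranking.

**Theorem 1.** *Let $\kappa=\max_dr_d/\min_dr_d$. Every minimizer of $L$ over $\mathbb R^K$ is a convex combination of integer minimizers, and each integer minimizer has at most $3+\log_4\kappa$ distinct scores. For $r$ outside finitely many hyperplanes, the minimizer is unique up to a shift.*

*Proof.* Minimizers exist because $L$ is coercive modulo shifts. For $U$ uniform on $[0,1)$, put $s^U_d=\lfloor s_d+U\rfloor$, so that $\mathbb Es^U=s$. Each difference $s^U_e-s^U_d$ is an unbiased rounding of $s_e-s_d$ to an adjacent integer. The hinge is linear between consecutive integers, so $\mathbb EL(s^U)=L(s)$. This proves the first claim (compare [16]).

Let $s$ be an integer minimizer with smallest score $1$ and largest score $J$. Put
$$A_j=\sum_{d:\,s_d\le j}r_d,\qquad B_j=\#\{e:s_e\ge j\}.$$
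The hinge $(1-s_d+s_e)_+$ counts the integers $j$ with $s_d\le j\le s_e$. Hence $L(s)=\sum_jA_jB_j$.

For $1\le j<J$, lower all scores above $j$ by one. This replaces $A_jB_j+A_{j+1}B_{j+1}$ by $A_{j+1}B_j$. By optimality and the AM–GM inequality,
$$\frac{A_j}{A_{j+1}}+\frac{B_{j+1}}{B_j}\le1,\qquad\text{so}\qquad\frac{A_{j+1}}{A_j}\cdot\frac{B_j}{B_{j+1}}\ge4.$$
In particular $A_j<A_{j+1}$, so no level is empty.

Suppose $J\ge3$. Raising one item $d$ from level 1 to level 2 changes $L$ by $A_2-r_dB_1\ge0$. Lowering one item $e$ from level $J$ to level $J-1$ changes $L$ by $r_eB_{J-1}-A_J\ge0$. Therefore
$$\kappa\ge\frac{A_JB_1}{A_2B_{J-1}}\ge\frac{A_{J-1}B_2}{A_2B_{J-1}}\ge4^{J-3}.$$

Finally, only finitely many integer vectors have smallest score 1 and no empty level. Such a vector is determined by $(f_d(s))_d$, because $f_d(s)<f_e(s)$ exactly when $s_d>s_e$. Two of them therefore have equal objective only when $r$ lies on a hyperplane. ∎

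The simulations in [11] use click probabilities between 0.1 and 1, which corresponds to $\kappa=10$. At this noise level the minimizer generically has at most four distinct scores. It could not separate five relevance grades, whatever the amount of data.

### 4.2 Small Learning Rates

The averaged iterate contains information that the minimizer lacks, because more relevant items rise faster at the start of training. With a small learning rate, this effect decides the order.

**Theorem 2.** *If $\alpha>1/2$, then every scheme is correct on every log, for all $c$ and $m$.*

*Proof.* Let $a,b$ be head items with $\Delta=r_a-r_b>0$. Given the current scores, put
$$N(x)=\#\{e:s_e>x-1\},\qquad Q(x)=\sum_{d:\,s_d<x+1}r_d.$$
The expected increment of $s_a$ is $\eta m\,(r_aN(s_a)-Q(s_a))$, since the two terms for the pair $(a,a)$ cancel.

Let $Y_t=(s_b^t-s_a^t)/\eta$. Its increments are at most $C=2mK\Omega$ in absolute value. If $Y_t\ge0$, then $N(s_a)\ge N(s_b)\ge1$ and $Q(s_a)\le Q(s_b)$, so the expected increment of $Y_t$ is at most $-m\Delta$. The inequality $(y+z)_+^2\le y_+^2+2y_+z+z^2$ gives
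$$\mathbb E(Y_{t+1})_+^2\le\mathbb E(Y_t)_+^2-2m\Delta\,\mathbb E(Y_t)_++C^2.$$
Summing over $t$, we obtain $\sum_{t\le T}(s_b^t-s_a^t)_+=O_P(\eta T)$.

Up to time $t_0=\lfloor1/(C\eta)\rfloor=o(T)$, all scores lie in $(-\frac12,\frac12)$ and all pairs are active. During this period $s_a^t-s_b^t$ is a random walk with mean step $\eta mK\Delta$. By the law of large numbers,
$$\sum_{t\le t_0}(s_a^t-s_b^t)=(1+o_P(1))\frac{mK\Delta}{2C^2\eta}.$$
For $\alpha>1/2$ we have $\eta T=o(1/\eta)$, so this positive contribution dominates. ∎

### 4.3 The First-Order Error

For larger learning rates we need the behavior of SGD at the tie itself. From now on we assume

$$2\le k<K,\qquad \frac{\bar M}{K}<r_a<\frac{\bar M}{k}\quad\text{for every head item }a. \tag{4}$$

In words, each head item is more relevant than the list average, and each holds less than a $1/k$ share of the total relevance.

Let $\mathcal N$ be the region in which all head scores exceed $-1$ and any two of them differ by less than 1. On $\mathcal N$,

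$$L(s)=\text{const}+\sum_{a\in\text{head}}\Big[(K-k)r_a(1-s_a)_++(\bar M-kr_a)s_a\Big]. \tag{5}$$

By (4), each summand strictly decreases for $s_a<1$ and strictly increases for $s_a>1$. Since $L$ is convex, it has a unique minimizer in our model, which gives every head item the score 1.

Fix a head item $a$. On $\mathcal N$, one batch changes $s_a$ by $\eta\xi_a$ if $s_a<1$ and by $\eta\zeta_a$ if $s_a\ge1$, where

$$\xi_a=\sum_{i=1}^m\big(K\omega_a\mathbf 1\{d_i=a\}-\omega_{d_i}\big),\qquad \zeta_a=\sum_{i=1}^m\big(k\omega_a\mathbf 1\{d_i=a\}-\omega_{d_i}\big). \tag{6}$$

Their means are $v_a:=\mathbb E\xi_a=m(Kr_a-\bar M)>0$ and $\mathbb E\zeta_a=m(kr_a-\bar M)<0$. We have $\zeta_a\le\xi_a$, and both variables take values of both signs. Their values together generate a group $g_a\mathbb Z$ with $0<g_a\le m\Omega$.

Using independent copies of the steps, define

$$W_a=-\inf_{t\ge0}\sum_{i=1}^t\xi_a^{(i)},\qquad V_a=\sup_{t\ge0}\sum_{i=1}^t\zeta_a^{(i)}, \tag{7}$$

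and define the *offset* of item $a$ as

$$\mu_a=\frac{K+k-2}{2}\,\omega_a+\frac{m-1}{2}\big((K+k)r_a-2\bar M\big)+\mathbb EV_a-\mathbb EW_a. \tag{8}$$

We drop the index $a$ in the next two lemmas. The first collects the classical bounds of Lundberg and Kingman [3, 14].

**Lemma 1.** *Let $\beta>0$ solve $\mathbb Ee^{-\beta\xi}=1$, and let $\ell=-\min\xi$. Then $P(W>y)\le e^{-\beta y}$ for $y\ge0$, and*

$$\frac1\beta-\ell\le\mathbb EW\le\frac1\beta, \tag{9}$$

$$\frac{\mathbb E\xi^2}{2\mathbb E\xi}-\frac{\max\xi}{2}\le\mathbb EW\le\frac{\mathbb E\xi^2}{2\mathbb E\xi}-\frac{\mathbb E\xi}{2P(\xi>0)}. \tag{10}$$

*The same statements hold with $(-\zeta,V)$ in place of $(\xi,W)$.*

*Proof.* Stop the martingale $\exp(-\beta\sum_{i\le t}\xi^{(i)})$ when the sum first falls below $-y$. The stopped martingale is bounded, and it tends to zero if it is never stopped. Hence $e^{-\beta(y+\ell)}\le P(W>y)\le e^{-\beta y}$. Integrating over $y$ gives (9).

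Take $\xi$ independent of $W$. Conditioning on the first step shows that $(W-\xi)_+$ has the law of $W$. Put $I=(\xi-W)_+$, so that $W-\xi=(W-\xi)_+-I$ and at most one term on the right is nonzero. Taking first and second moments gives
$$\mathbb EI=\mathbb E\xi,\qquad 2\,\mathbb EW\,\mathbb E\xi=\mathbb E\xi^2-\mathbb EI^2.$$
Since $0\le I\le\xi_+$, we have $\mathbb EI^2\le\mathbb E\xi\cdot\max\xi$, and Cauchy–Schwarz gives $\mathbb EI^2\ge(\mathbb E\xi)^2/P(\xi>0)$. This proves (10). ∎

The second lemma is Borovkov's stationary law [4], in a form suited to ordered steps.

**Lemma 2.** *Consider the chain on $g\mathbb Z$ that steps by $\xi$ from negative states and by $\zeta$ from nonnegative states. It is irreducible and positive recurrent, and its stationary mean is $\mu-g/2$.*

*Proof. Irreducibility.* Let $g_\xi\mathbb Z$ and $g_\zeta\mathbb Z$ be the groups generated by the values of $\xi$ and of $\zeta$. Because the values have both signs, each group element is a sum of values. By taking the positive steps first, the chain can move between any two nonnegative states that agree modulo $g_\zeta$. By taking the negative steps first, it can move between any two negative states that agree modulo $g_\xi$.

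From any state the chain can reach some $x\ge0$. Given a target $z<0$, write $z-x=\sigma+\sigma'$ with $\sigma\in g_\zeta\mathbb Z$ and $\sigma'\in g_\xi\mathbb Z$. For $d\ne a$, the step $-m\omega_d$ is a value of both $\xi$ and $\zeta$, so we may assume $\sigma\ge0$. Move to $x+\sigma$, repeat this common step until the state is negative, and then move to $z$.

Given a target $z\ge0$, let $z_0\in[0,g_\zeta)$ be its residue. Since $g_\zeta\le\max\xi$, the state $z_0-\max\xi$ is negative. Move there, step to $z_0$, and then move to $z$.

*Stationary law.* Take $V$, $W$ and the pair $(\xi,\zeta)$ independent, and put $H(x)=P(V-W\le x)$. Define commuting operators by $\mathsf AF(x)=\mathbb EF(x-\xi)$ and $\mathsf BF(x)=\mathbb EF(x-\zeta)$. Let
$$\pi(x)=\mathsf BH(x)-\mathsf AH(x)=P(V-W+\zeta\le x<V-W+\xi).$$
The variables $(V+\zeta)_+$ and $(W-\xi)_+$ have the laws of $V$ and $W$. Therefore
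$$\begin{aligned}\mathsf BH(x)&=P\big((V+\zeta)_+\le x+W\big)=H(x)&&\text{for }x\ge0,\\ \mathsf AH(x)&=P\big((W-\xi)_+\ge V-x\big)=H(x)&&\text{for }x<0.\end{aligned}$$
It follows that $\pi\mathbf 1_{x<0}=\mathsf BH-H$ and $\pi\mathbf 1_{x\ge0}=H-\mathsf AH$. One step of the chain maps $\pi$ to
$$\mathsf A(\mathsf BH-H)+\mathsf B(H-\mathsf AH)=\mathsf BH-\mathsf AH=\pi.$$
The total mass of $\pi$ is $\mathbb E(\xi-\zeta)/g\in(0,\infty)$, so the chain is positive recurrent.

*Mean.* Summing $x$ over the lattice interval in the definition of $\pi$, and normalizing, gives
$$\mathbb EV-\mathbb EW+\frac{\mathbb E[(\xi-\zeta)(\xi+\zeta)]}{2\,\mathbb E(\xi-\zeta)}-\frac g2.$$
The difference $\xi-\zeta$ is proportional to the number of draws equal to $a$. The fraction is therefore $\frac12\mathbb E[\xi+\zeta\mid d_1=a]$, which is the sum of the first two terms of (8). ∎

**Theorem 3.** *Under (4), for every scheme and every head item $a$,*

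$$\bar s_a=1+\eta(\mu_a+\varepsilon_a)-\frac1{2\eta Tv_a}+o_P\Big(\eta+\frac1{\eta T}\Big). \tag{11}$$

*Here $\varepsilon_a=\phi_a-g_a/2$, where $\phi_a\in[0,g_a)$ is the residue of $-1/\eta$ modulo $g_a$. In particular, $|\varepsilon_a|\le m\Omega/2$.*

*Proof.* We first analyze the process that uses the same draws as Algorithm 1 but applies the steps (6) everywhere, including outside $\mathcal N$. For this process,
$$X_t=(s_a^t-1)/\eta-\phi_a$$
lies in $g_a\mathbb Z$, and $X_t\ge0$ exactly when $s_a^t\ge1$. So $X_t$ is the chain of Lemma 2, whose transition law does not depend on $T$.

*The ascent.* Let $\tau$ be the first time at which $X_t\ge0$. Until then $X_t$ is a random walk with mean step $v_a$, started at $-1/\eta+O(1)$. The strong law gives $\eta\tau\to1/v_a$ and $\max_{t\le\tau}|s_a^t-\eta v_at|\to0$ in probability. Hence $\tau=o_P(T)$ and
$$\sum_{t<\tau}(s_a^t-1)=-\frac{1+o_P(1)}{2\eta v_a}.$$

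*The equilibrium.* The state $X_\tau$ lies in a finite set that does not depend on $T$. The strong Markov property, the ergodic theorem and Lemma 2 give
$$\sum_{t=\tau}^T(s_a^t-1)=\eta T\big(\mu_a+\varepsilon_a+o_P(1)\big).$$
Adding the two sums and dividing by $T$ proves (11) for this process.

*The process stays in $\mathcal N$.* From time $\tau$ on, each visit of $X_t$ to a half-line starts within a bounded distance of zero. A visit that starts at time $i$ moves outward by at most the copy of $V_a$ or $W_a$ formed from the steps at times $i,i+1,\dots$. The tail bound of Lemma 1 and a union bound over $i\le T$ give $\max_{\tau\le t\le T}|X_t|=O_P(\log T)$. Since $\eta\log T\to0$,
$$\max_{t\le T}\big|s_a^t-\min(\eta v_at,1)\big|\to0$$
in probability, for each head item. These limiting paths are nonnegative, and any two differ by at most $1-\min_av_a/\max_av_a<1$. With probability tending to one, the process therefore never leaves $\mathcal N$, and on that event it coincides with Algorithm 1. ∎

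Equation (11) has two competing terms. The ascent term, of order $1/(\eta T)$, is the same for all schemes and favors more relevant items. The offset term, of order $\eta$, depends on the weights. The two have the same order at $\alpha=1/2$, and the offset dominates for $\alpha<1/2$.

## 5 The Ranking Learned by IPS-weighted SGD

### 5.1 Every Non-constant Weighting Fails

**Theorem 4.** *Let $2\le k<K$, and let the scheme have $u_a>u_b$ for two head items $a,b$. For every $\alpha\le1/2$, $c>0$ and $m\ge1$, there is a nonempty open subset of $\mathcal R$ on which (4) holds, $r_a>r_b$, and*
$$P(\bar s_a<\bar s_b)\to1.$$

*Proof.* A direct computation from (6) gives

$$\mathbb E\xi_a^2=m\Big(K(K-2)r_a\omega_a+\sum_dr_d\omega_d\Big)+\frac{m-1}{m}v_a^2. \tag{12}$$

Let $r^0$ be the constant vector in $\mathcal R$. Near $r^0$, the weights are bounded and each $\mathbb E\zeta_a$ is negative and bounded away from zero. By (10), each $\mathbb EV_a$ is then bounded. Applying (10) also to $W_a$ and $W_b$, we find a constant $C$ such that, for all $r$ near $r^0$ that satisfy (4),
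$$(\mu_b+\varepsilon_b)-(\mu_a+\varepsilon_a)\ge\Gamma(r):=\frac{\mathbb E\xi_a^2}{2v_a}-\frac{\mathbb E\xi_b^2}{2v_b}-C.$$

For small $\delta>0$, let $r^\delta\in\mathcal R$ be constant on the head and constant on the tail, with the head value larger by $\delta/(K-k)$. Then (4) holds, $v_a=v_b=m\delta$, and (12) gives
$$\Gamma(r^\delta)=\frac{K(K-2)r_a^\delta(\omega_a-\omega_b)}{2\delta}-C.$$
This tends to infinity as $\delta\to0$, because $K\ge3$. Fix $\delta$ with $\Gamma(r^\delta)>2$.

By continuity, $r^\delta$ has a neighborhood on which (4) holds, $\Gamma>2$, and $|1/v_a-1/v_b|<2c^2$. Take the part of this neighborhood where $r_a>r_b$. For $\alpha\le1/2$ we have $1/(\eta T)\le\eta/c^2$, so Theorem 3 yields $\bar s_b-\bar s_a\ge\eta+o_P(\eta)$. ∎

Theorem 4 applies to IPS-SGD as soon as two head items have different propensities, and it covers the learning rate prescribed in [11]. It also covers $k=K-1$, where the model can express every ranking. More data does not help: if the true relevances lie in the open set, then almost surely so do those of every sufficiently long log.

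### 5.2 The Limiting Order on Long Lists

The proof of Theorem 4 uses items of similar relevance. We now show that for $\alpha<1/2$ the errors can be large.

For $\rho>1$, let $\theta(\rho)$ be the positive solution of $\theta=\rho(1-e^{-\theta})$, and define

$$h(\rho)=\frac12-\frac1{\theta(\rho)}. \tag{13}$$

The function $h$ increases from $-\infty$ to $1/2$. It vanishes at $\rho^*=2/(1-e^{-2})\approx2.313$.

**Theorem 5.** *Fix $k$ and $m$. Consider logs satisfying (4) with $K\to\infty$, $Kr_a/\bar M\to\rho_a\in(1,\infty)$, and $\Omega=o(K\omega_a)$. Then, uniformly in $T$,*
$$\frac{\mu_a+\varepsilon_a}{K\omega_a}\to h(\rho_a).$$

*Proof.* The first term of (8) is $(\frac12+o(1))K\omega_a$. Since $\bar M=\sum_dq_d\omega_d\le\Omega$ and $Kr_a=O(\bar M)$, the second term is $O(\Omega)$, as is $\varepsilon_a$. Moreover, $\mathbb E\zeta_a^2=O(\Omega\bar M)$ and $|\mathbb E\zeta_a|=(1-o(1))m\bar M$, so (10) gives $\mathbb EV_a=O(\Omega)$.

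By (9), $\mathbb EW_a=1/\beta+O(\Omega)$. The draws in a batch are independent, so $\beta$ can be computed with $m=1$. In that case, for fixed $z>0$,
$$\frac{K\omega_a}{\bar M}\Big(\mathbb Ee^{-z\xi_a/(K\omega_a)}-1\Big)=\frac{Kr_a}{\bar M}\big(e^{-z(K-1)/K}-1\big)+\frac{K\omega_a}{\bar M}\sum_{d\ne a}q_d\big(e^{z\omega_d/(K\omega_a)}-1\big).$$
The exponents in the sum tend to zero uniformly, and $\sum_{d\ne a}q_d\omega_d=(1-o(1))\bar M$. The right side therefore tends to $z-\rho_a(1-e^{-z})$. This limit is negative for $z<\theta(\rho_a)$ and positive for $z>\theta(\rho_a)$. Hence $K\omega_a\beta\to\theta(\rho_a)$, which completes the proof. ∎

Take $\alpha<1/2$, fixed head propensities, and a largest IPS weight that is $o(K)$. On a long enough list, IPS-SGD then sorts the head by
$$h(\rho_a)/p_a$$
whenever these values are distinct. The relative relevance $\rho_a$ is already debiased, so the propensity correction is applied twice.

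The direction of the resulting bias changes at $\rho^*$. Among equally relevant items with $\rho_a<\rho^*$, IPS-SGD prefers those that the production ranker exposed most. Above $\rho^*$, it prefers those exposed least.

**Corollary 1.** *Let $p_1>p_2>\cdots$ satisfy $1/p_K=o(K)$, let the head be the first $k$ positions, and let $\alpha<1/2$. For every $m$ and all large $K$, there is a log with $r_1>\dots>r_k>r_{k+1}=\dots=r_K$ on which IPS-SGD satisfies*
$$P(\bar s_1<\bar s_2<\dots<\bar s_k)\to1.$$
*If $k\ge20$, the limiting nDCG@10, with gains $r_d$, can be made arbitrarily small.*

*Proof.* Choose rationals $\rho_1>\dots>\rho_k>1$ with $h(\rho_k)>\frac12\max_{a<k}p_{a+1}/p_a$. Take $r$ proportional to $(\rho_1,\dots,\rho_k,1,\dots,1)$, which satisfies (4) for large $K$. For $a<k$,
$$\frac{h(\rho_{a+1})}{p_{a+1}}>\frac1{2p_a}>\frac{h(\rho_a)}{p_a}.$$
Theorems 3 and 5 now give the reversal. For $k\ge20$, the nDCG@10 of the reversed head is at most $\rho_{11}/\rho_{10}$, and we are free to choose this ratio. ∎

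In Corollary 1 the production ranker is optimal, the propensities are exact, and the objective error tends to zero.

### 5.3 Discussion

Theorems 2 and 4 give a sharp threshold. For $k<K$, a scheme whose weights vary over the head is correct on all logs if and only if $\alpha>1/2$. Such learning rates have a cost. Under (4) and for $\alpha>1/2$, equations (5) and (11) give
$$L(\bar s)-\min L=(1+o_P(1))\frac{k}{2mc}\,T^{\alpha-1},$$
where the minimum is over our model. This is slower than $T^{-1/2}$. Thus no single choice of $c$ and $\alpha$ gives IPS-SGD both the $T^{-1/2}$ rate and the correct order on all logs. No fixed batch size changes this conclusion.

## 6 Correct Rankings with Weighted Sampling

### 6.1 Correctness of CounterSample

CounterSample also has nonzero offsets, but they are ordered by relevance.

**Theorem 6.** *CounterSample is correct on every log that satisfies (4), for all $0<\alpha<1$, $c>0$ and $m\ge1$.*

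*Proof.* Let $a,b$ be head items with $r_a>r_b$. All weights equal $\bar M$, so
$$\xi_a=\bar M(KN_a-m),\qquad\zeta_a=\bar M(kN_a-m),\qquad N_a\sim\mathrm{Bin}(m,r_a/\bar M).$$
The possible values do not depend on $a$. Hence $g_a=g_b$ and $\varepsilon_a=\varepsilon_b$.

The expectations in (8) depend only on marginal laws, so we may couple the walks in (7) with $N_a\ge N_b$ at every step. Then $V_a\ge V_b$ and $W_a\le W_b$.

The coupling can be chosen so that, with positive probability, the first step has $N_a=m$ and $N_b=0$. On that event, let $W'_a\le W'_b$ be the variables (7) formed from the remaining steps. We have $W_a\le W'_a$ and $W_b=W'_b+m\bar M$. Therefore $\mathbb EW_a<\mathbb EW_b$.

The first term of (8) is the same for both items, and the second is nondecreasing in relevance. So $\mu_a>\mu_b$, and also $v_a>v_b$. By Theorem 3,
$$\bar s_a-\bar s_b=\eta(\mu_a-\mu_b)+\frac1{2\eta T}\Big(\frac1{v_b}-\frac1{v_a}\Big)+o_P\Big(\eta+\frac1{\eta T}\Big).$$
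Both coefficients are positive, which proves the claim. ∎

Together, Theorems 4 and 6 characterize the method.

**Corollary 2.** *Fix $2\le k<K$, $\alpha\le1/2$, $c$ and $m$. A scheme is correct for every choice of head and every log satisfying (4) if and only if it is CounterSample.*

In particular, on the logs of Corollary 1 the nDCG@10 of CounterSample tends to 1.

### 6.2 Illustrative Example

The effect does not need extreme parameters. Take $K=100$, $m=1$, and the default propensities $p_d=1/d$ of [11]. The head consists of items 1 and 5. When examined, item 1 is clicked with probability 1, item 5 with probability 0.5, and every other item with probability 0.1.

Let the log have exactly the expected click frequencies. Then $r_d$ is the click probability of item $d$ divided by $S$, the expected number of clicks per query, and $S<1.5$. We have $S\bar M=11.3$ and $S\sum_dr_d/p_d=507.9$, and (4) holds.

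For IPS-SGD, $g_1=g_5=1$. Equations (8), (10) and (12) give
$$\mu_1\le50+\frac{507.9}{2\cdot9.3}<77.4,\qquad\mu_5\ge250-\frac{25007.9}{2\cdot38.7}+\frac{38.7}{2\cdot0.1}>120.4.$$
Since $v_1=88.7/S$ and $v_5=38.7/S$, Theorem 3 yields
$$\bar s_5-\bar s_1\ge43\eta-\frac{0.011}{\eta T}+o_P\Big(\eta+\frac1{\eta T}\Big).$$
So for every $\alpha<1/2$, and for $\alpha=1/2$ with $c\ge0.02$, IPS-SGD ranks first an item with half the relevance of the best one. CounterSample ranks item 1 first.

## 7 Conclusion

We have asked whether weighting and sampling learn the same ranking in Counterfactual LTR, and shown that they need not. The hinge objective leaves many ties, and averaged SGD breaks them through its first-order error. Under weighting this error carries the position bias that IPS was meant to remove, and it can reverse the top of the list. For a head satisfying (4), CounterSample breaks the ties by relevance, and at the standard learning rate it is the only scheme that always does.

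Several questions remain. First, Theorem 6 requires (4), which makes the head scores evolve as separate one-dimensional chains. We have not proved that CounterSample is correct for $\alpha\le1/2$ when the head spans several score levels. Second, the mechanism needs exact ties, which come from the kink of the hinge together with identifier features. We do not claim that it explains the performance gaps measured in [11] with dense features. Finally, our results are asymptotic and concern plain SGD. Finite-time bounds, adaptive optimizers, and measurements on real click logs are left for future work.

## References

[1] A. Agarwal, K. Takatsu, I. Zaitsev, and T. Joachims. A general framework for counterfactual learning-to-rank. *SIGIR*, 2019.

[2] J. An, L. Ying, and Y. Zhu. Why resampling outperforms reweighting for correcting sampling bias with stochastic gradients. *ICLR*, 2021.

[3] S. Asmussen. *Applied Probability and Queues*. 2nd edition, Springer, 2003.

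[4] A. A. Borovkov. A limit distribution for an oscillating random walk. *Theory of Probability and Its Applications* 25:649–657, 1981.

[5] J. Brémont. On homogeneous and oscillating random walks on the integers. *Probability Surveys* 20:87–112, 2023.

[6] Z. Chen, S. Mou, and S. T. Maguluri. Stationary behavior of constant stepsize SGD type algorithms: An asymptotic characterization. arXiv:2111.06328, 2021.

[7] A. Dieuleveut, A. Durmus, and F. Bach. Bridging the gap between constant step size stochastic gradient descent and Markov chains. *Annals of Statistics* 48, 2020.

[8] J. C. Duchi, L. W. Mackey, and M. I. Jordan. On the consistency of ranking algorithms. *ICML*, 2010.

[9] D. Dudukalov, A. Logachov, V. Lotov, T. Prasolov, E. Prokopenko, and A. Tarasenko. Convergence, sticking and escape: Stochastic dynamics near critical points in SGD. arXiv:2505.18535, 2025.

[10] W. Gao and Z.-H. Zhou. On the consistency of AUC pairwise optimization. *IJCAI*, 2015.

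[11] R. Jagerman and M. de Rijke. Accelerated convergence for counterfactual learning to rank. *SIGIR*, 2020. arXiv:2005.10615.

[12] T. Joachims, A. Swaminathan, and T. Schnabel. Unbiased learning-to-rank with biased feedback. *WSDM*, 2017.

[13] J. H. B. Kemperman. The oscillating random walk. *Stochastic Processes and their Applications* 2:1–29, 1974.

[14] J. F. C. Kingman. Some inequalities for the queue GI/G/1. *Biometrika* 49, 1962.

[15] D. Liu and Z. Lu. The convergence rate of SGD's final iterate: Analysis on dimension dependence. arXiv:2106.14588, 2021.

[16] K. Uematsu and Y. Lee. On theoretically optimal ranking functions in bipartite ranking. *Journal of the American Statistical Association* 112, 2017.

[17] V. Vysotsky. Stationary switching random walks. arXiv:2403.04620, 2024.

[18] N. Wang, Z. Qin, X. Wang, and H. Wang. Non-clicks mean irrelevant? Propensity ratio scoring as a correction. *WSDM*, 2021.

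[19] J. Zhang, C. Mao, and D. Mukherjee. Scaling limits of constant-stepsize SGD at flat minima. arXiv:2607.16384, 2026.
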